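Claude

*Autonomous unpublished manuscript*

Research Article

# The Sharp Sampling Exponent for Nonsparse Multidimensional Images with a Known Low-Pass Support

When $K$ discrete cosine transform (DCT) coefficients of a nonsparse image are estimated from random pixels, the remaining coefficients act as noise. A formula of Brajović et al. for two-dimensional images suggests that about $K$ pixels keep this noise under control. We determine how many are needed when the number of axes is unrestricted, the pixel positions are independent and uniform, and the $K$ indices form a known downward closed set. In the worst case the answer is $K^{\beta+o(1)}$, where $\beta$ is given by a one-axis variational formula involving the von Neumann entropy. Above this exponent, a linear rule has vanishing relative error. Below it, every rule amplifies the omitted energy by a power of $K$. For every side length at least three, and for the continuous (Chebyshev) case, $1<\beta<1.389$. The exponent previously available in the Chebyshev case was $\log_2 3\approx1.585$. For the support $\{0,1\}^d$ the threshold is evaluated explicitly, and least squares is shown not to attain it.

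## 1. Introduction

Images are only approximately sparse in the DCT domain. If $K$ coefficients are reconstructed from $N_A$ randomly positioned pixels, part of the energy of the other coefficients leaks into the result. For an $M\times N$ image, Brajović et al. [1] express the expected squared error as the unreconstructed energy multiplied by

$$\frac{K(MN-N_A)}{N_A(MN-1)}\le\frac{K}{N_A}.\tag{1}$$

Their Appendix shows that this noise is not exactly white. Its variance is multiplied by $3/2$ or $1/2$ when an index equals or mirrors that of a component along one axis. In [1] these factors are averaged out. Since every axis contributes its own factor, one may ask whether a bound like (1) survives for images with many axes, and what replaces it if it does not.

We study this question for low-pass supports, that is, downward closed (lower) sets of indices. The continuous version is approximation by tensor Chebyshev polynomials from Chebyshev-distributed points. Least squares is stable once $N_A$ exceeds the maximum of the sum of the squared basis functions by a logarithmic factor [2]. Chkifa et al. [3] bounded this maximum by $K^{\log_23}$ for all lower sets in all dimensions, and $\{0,1\}^d$ attains the bound. The same exponent appears in compressive sensing on lower sets [4]. About $K\ln K$ samples suffice if their distribution may be adapted to the support [5, 6], and unadapted samples are nearly optimal for certain classes of holomorphic functions [7]. For unadapted samples and arbitrary square-integrable images, the best dimension-free bounds known to us leave the exponent anywhere between $1$ and $\log_23$.

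Here we determine this exponent and show that it is neither endpoint. Consequently, no reconstruction rule satisfies (1) uniformly in the dimension, even up to a constant, and the sample bound of [3] can be improved by a power of $K$. The support is assumed known throughout. The lower bound uses a dimension of order $\ln K$, so it does not contradict (1) as an approximation in two dimensions.

Several ideas come from earlier work. Counting the functions concentrated on a small set goes back to Landau [8], and Weinberger [9] recently used concentrated subspaces to study regression on the Boolean cube. The induction over slices of a lower set follows [3]. Our entropy functional is of the kind found in uncertainty relations [10]. Its tensorization and smoothing are modelled on quantum information theory [11–13]. Residual correction with fresh samples is used in [14, 15].

Section 2 fixes the notation, and Section 3 states the results. The main proof occupies Section 4. Numerical values follow in Section 5 and conclusions in Section 6. The Appendix treats the special cases that give explicit exponents.

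## 2. Basic Definitions

Fix a side length $3\le N\le\infty$. For finite $N$, let $\mu$ be the uniform probability measure on the points $\pi(2j+1)/(2N)$, $0\le j<N$. For $N=\infty$, let it be uniform on $[0,\pi]$. All integrals are taken with respect to $\mu$ or its powers. The functions

$$\varphi_0=1,\qquad \varphi_k(x)=\sqrt2\cos kx,\quad 1\le k<N,$$

form the orthonormal DCT basis. For $N=\infty$ they are the normalized Chebyshev polynomials in $\cos x$. In $d$ dimensions, put $\varphi_k(x)=\prod_i\varphi_{k_i}(x_i)$.

An *image* is a real function $s\in L^2(\mu^d)$. A set $\Pi$ of $K$ multi-indices is *lower* if $k\in\Pi$ and $0\le l\le k$ componentwise imply $l\in\Pi$. Write

$$\boldsymbol\varphi=(\varphi_k)_{k\in\Pi},\qquad \mathbf C_K=\int s\boldsymbol\varphi,\qquad r=s-\boldsymbol\varphi^T\mathbf C_K .$$

Thus $\|r\|^2$ is the energy of the unreconstructed coefficients.

The available positions $\xi_1,\dots,\xi_{N_A}$ are independent with law $\mu^d$. A *rule* is any procedure, possibly randomized, that produces an estimate $\mathbf C_R$ of $\mathbf C_K$ from $\Pi$, the positions, and the values $s(\xi_i)$.

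A *state* is a real positive semidefinite matrix of trace one. A *profile* is a finite sequence $a_0\ge\dots\ge a_{n-1}>0$ with $n\le N$ and $\sum a_k\le1$. For a profile $a$ and an $n\times n$ state $\rho$, the function $p_\rho=\sum_{k,l<n}\rho_{kl}\varphi_k\varphi_l$ is a probability density on one axis. Define

$$S(\rho)=-\operatorname{tr}\rho\ln\rho,\qquad J(\rho)=\int p_\rho\ln p_\rho,\qquad H(\rho,a)=\sum_k\rho_{kk}\ln\frac1{a_k},$$

and $F=S+J$. The *sampling exponent* is

$$\beta_N=\sup_{n\ge2,\ \rho,\ a}\ \frac{F(\rho)}{H(\rho,a)}.\tag{2}$$

Informally, $d$ copies of $\rho$ place $e^{dS}$ degrees of freedom in a fraction $e^{-dJ}$ of the pixels, using a lower set of $e^{dH}$ frequencies.

## 3. Required Number of Pixels

**Theorem 1.** *Let $3\le N\le\infty$.*

*(a) For every $\beta>\beta_N$ there are $c>0$ and $K_0$, depending only on $N$ and $\beta$, with the following property. Let $\Pi$ be a lower set of size $K\ge K_0$ in any dimension, and let $N_A\ge K^\beta$. There are a rule, linear in the pixel values, and an event $\mathcal G$ of probability at least $1-1/K$, determined by the positions, such that every image satisfies*

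$$E\{1_{\mathcal G}\|\mathbf C_K-\mathbf C_R\|^2\}\le K^{-c}\|r\|^2.\tag{3}$$

*(b) For every $0<\beta<\beta_N$ there are $c>0$ and lower sets $\Pi$ in dimensions $d\to\infty$, with $K\to\infty$, having the following property. For every rule using $N_A\le K^\beta$ pixels there is an image, whose $K$ largest coefficients are those in $\Pi$, such that*

$$\|r\|^2\le K^{-c},\qquad \Pr\{\|\mathbf C_K-\mathbf C_R\|^2\ge1/4\}=1-o(1).\tag{4}$$

*(c) The exponent satisfies*

$$1<\beta_N\le\log_2\frac{3+\sqrt5}{2}<1.389.$$

Part (b) needs only that each position is uniform and that the positions are chosen independently of the image. It therefore covers sampling without replacement, as used in [1]. Part (a) transfers to that model with a randomized rule, since independent pixels can be simulated from distinct ones by random repetition.

The second theorem concerns the support on which the bound of [3] is attained. With $h(t)=-t\ln t-(1-t)\ln(1-t)$, put

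$$\alpha_N=\frac1{\ln2}\max_{0\le t\le1}\Big[h(t)+\int(1+t\cos2x)\ln(1+t\cos2x)\Big],$$

$$\gamma_N=\int(1+\cos2x)\log_2(2+\cos2x).$$

**Theorem 2.** *Let $4\le N\le\infty$, $\Pi=\{0,1\}^d$, and $d\to\infty$.*

*(a) For these supports, Theorem 1(a) and (b) hold with $\alpha_N$ in place of $\beta_N$. Moreover, $\alpha_N\le\beta_N$ and $\alpha_N<\gamma_N$.*

*(b) If $\beta>\gamma_N$ and $N_A\ge K^\beta$, least squares satisfies (3) with $3$ in place of $K^{-c}$, on an event of probability $1-o(1)$. If $\beta<\gamma_N$ is sufficiently close to $\gamma_N$ and $N_A=\lceil K^\beta\rceil$, there are $c>0$ and images for which least squares fails as in (4).*

## 4. The Reconstruction Rule and the Proof

We first prove an inequality on one axis and extend it to all lower sets. We then turn it into a rule and construct images that match it. Theorem 2 and the upper bound in Theorem 1(c) are proved in the Appendix.

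The choice $\rho=\operatorname{diag}(1/2,1/2)$, $a=(1/2,1/2)$ gives $S=H=\ln2$. It also gives $J>0$, because $p_\rho=1+\frac12\cos2x$ is not constant for $N\ge3$. Hence $\beta_N>1$.

Let $T_\Pi(w)=\int w\boldsymbol\varphi\boldsymbol\varphi^T$, and write $T(w)$ when $\Pi=\{0,\dots,n-1\}$ lies on one axis. Sequences are identified with diagonal matrices, and matrix powers are taken before traces. We use three known facts, valid for $0<u\le1$, $w\ge0$, and positive semidefinite $A,B$.

- **(F1)** If $A\preceq B$, then $A^u\preceq B^u$. Also $T(w^u)\preceq T(w)^u$. These are the Löwner–Heinz and operator Jensen inequalities [16].
- **(F2)** $\operatorname{tr}(B^{u/2}A^uB^{u/2})^{1/u}\le\operatorname{tr}AB$. This is the Lieb–Thirring inequality [16].
- **(F3)** For any matrix $V$, the map $A\mapsto\operatorname{tr}(VA^uV^T)^{1/u}$ is concave. This is Epstein's theorem; see [17, Theorem 1.1].

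For a support $\Pi$ and a finite positive sequence $b$, define

$$M_u(\Pi)=\sup_w\operatorname{tr}T_\Pi(w^u)^{1/u},\qquad M_u(b)=\sup_w\operatorname{tr}\big(b^{u/2}T(w^u)b^{u/2}\big)^{1/u},$$

where $w\ge0$ and $\int w\le1$. The second quantity is homogeneous of degree one in $b$. By (F1), (F2), and $\varphi_k^2\le2$,

$$M_u(b)\le\sup_w\operatorname{tr}bT(w)\le b_0+2\sum_{k\ge1}b_k.\tag{5}$$

### 4.1. One Axis

**Lemma 3.** *If $\beta>\beta_N$, there is $u\in(0,1)$ such that $M_u(a^\beta)\le1$ for every profile $a$.*

*Proof.* Otherwise there is a sequence of triples $(u,a,w)$, with $u\to0$, such that

$$Z=\operatorname{tr}X^{1/u}>1,\qquad X=BT(w^u)B,\qquad B=a^{\beta u/2}.$$

We suppress the sequence index and put $\rho=X^{1/u}/Z$. We will show that a limit of these states violates (2).

*Step 1: uniform bounds.* By (5), $1<a_0+2(1-a_0)^\beta$, so

$$a_0\le1-2^{-1/(\beta-1)}.\tag{6}$$

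Since $\int w^{1/\beta}\le1$, (5) also gives $\operatorname{tr}\rho^{1/\beta}\le M_{\beta u}(a)\le2$ once $\beta u\le1$. The $j$th largest eigenvalue of $\rho$ is therefore at most $(2/j)^\beta$. Thus $S(\rho)$ is bounded, and its eigenvalue series converges uniformly along the sequence. Moreover,

$$0<\ln Z=S(\rho)+u^{-1}\operatorname{tr}\rho\ln X\le S(\rho)+u^{-1}\operatorname{tr}\rho(X-I).\tag{7}$$

*Step 2: truncation of $w$.* Fix $L\ge1$ and let $g=\ln(\min(w,L)+1/L)$. Then $|g|\le\ln(L+1)$, $\int e^g\le1+1/L$, and

$$w^u\le e^{ug}+(L+w)^u-L^u.$$

Since $\operatorname{tr}aT(w)\le2$, we have $T(w)\preceq2a^{-1}$. By (F1), $T((L+w)^u)\preceq(L+2a^{-1})^u$. Substituting these bounds and $e^{ug}=1+ug+O_L(u^2)$ into (7) gives

$$0\le S(\rho)+\operatorname{tr}[B\rho B\,T(g)]+\sum_k\rho_{kk}D_k+O_L(u),\tag{8}$$

where

$$D_k=\frac{a_k^{\beta u}\,[1+(L+2/a_k)^u-L^u]-1}{u}\le\frac{(3a_k^{\beta-1})^u-1}{u}.\tag{9}$$

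The last inequality holds because the bracket decreases in $L$ and $1+2/a_k\le3/a_k$.

*Step 3: compactness.* Take $L=1$ in (8). By (9) and $(3^u-1)/u\le2$, there is a constant $C$ such that

$$\sum_k\rho_{kk}\frac{1-a_k^{(\beta-1)u}}{u}\le C.\tag{10}$$

Since $a_k\le1/(k+1)$, for every $R\ge2$ this implies

$$\limsup\sum_{k\ge R}\rho_{kk}\le \frac{C}{(\beta-1)\ln R}.$$

Pad $a$ and $\rho$ with zeros, and pass to a subsequence on which they converge entrywise to $\bar a$ and $\bar\rho$. The tail bound gives $\rho\to\bar\rho$ in trace norm. Step 1 then gives $S(\rho)\to S(\bar\rho)$.

By Fatou's lemma in (10), $\bar H=H(\bar\rho,\bar a)$ is finite. In particular, $\bar\rho_{kk}=0$ whenever $\bar a_k=0$, and such indices are omitted below. By (6), $\bar H>0$. Inequality (10) also gives $\|(I-B)\rho^{1/2}\|_F^2=O(u)$, so $B\rho B\to\bar\rho$ in trace norm.

*Step 4: the limit.* The map $\rho\mapsto p_\rho$ is a contraction from the trace norm to $L^1$. Hence $p_{\bar\rho}$ is defined, and the Gibbs inequality yields

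$$\operatorname{tr}[B\rho B\,T(g)]=\int gp_{\bar\rho}+o(1)\le J(\bar\rho)+\ln(1+1/L)+o(1).$$

If $3R^{1-\beta}\le1$, then $D_k\le0$ for $k\ge R$ by (9). Dropping these terms from (8) and taking the limit gives

$$0\le F(\bar\rho)+\ln\Big(1+\frac1L\Big)+\sum_{k<R}\bar\rho_{kk}\Big[\beta\ln\bar a_k+\ln\Big(1+\frac2{L\bar a_k}\Big)\Big].$$

Let $L\to\infty$ and then $R\to\infty$ to obtain $\beta\bar H\le F(\bar\rho)$.

On the other hand, the normalized finite truncations of $\bar\rho$ satisfy $F\le\beta_NH$ by (2). For size one this is trivial, since $F=0$. Fatou's lemma, applied to their eigenvalues and densities, gives $F(\bar\rho)\le\beta_N\bar H$. This contradicts $\beta>\beta_N$. ∎

### 4.2. Several Axes

**Lemma 4.** *If $M_u(a^\beta)\le1$ for every profile, then $M_u(\Pi)\le K^\beta$ for every lower set in every dimension.*

*Proof.* We use induction on $d$. For $d=0$, both sides equal one. For $d\ge1$, write a point as $(x,y)$, with $x$ its first coordinate. The nonempty slices $\Pi_j=\{k:(j,k)\in\Pi\}$, $0\le j<n$, are nested lower sets, so $a_j=|\Pi_j|/K$ is a profile. Put $b_j=|\Pi_j|^\beta$. Then $M_u(b)\le K^\beta$, and $M_u(\Pi_j)\le b_j$ by induction.

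By density it suffices to consider continuous $w$. Define

$$\sigma(y)=\big(b^{u/2}T(w(\cdot,y)^u)b^{u/2}\big)^{1/u},$$

so that $\int\operatorname{tr}\sigma\le M_u(b)$. Let $V(y)$ be the $K\times n$ matrix whose row $(j,k)$ has the entry $b_j^{-u/2}\varphi_k(y)$ in column $j$ and zeros elsewhere. Then

$$\operatorname{tr}T_\Pi(w^u)^{1/u}=\Psi(\sigma),\qquad \Psi(\sigma):=\operatorname{tr}\Big(\int V\sigma^uV^T\Big)^{1/u}.$$

The functional $\Psi$ is concave. On a finite grid this is (F3), applied to the block diagonal matrix with blocks $\sigma(y)$. The continuous case follows by Riemann sums.

If $D$ is a diagonal matrix of signs, then $V(y)D=D'V(y)$ for another such matrix $D'$, independent of $y$. Hence $\Psi(D\sigma D)=\Psi(\sigma)$. Averaging over all $D$ and using concavity gives

$$\Psi(\sigma)\le\Psi(\operatorname{diag}\sigma)=\sum_jb_j^{-1}\operatorname{tr}T_{\Pi_j}(\sigma_{jj}^u)^{1/u}\le\sum_j\int\sigma_{jj}\le K^\beta.\qquad∎$$

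### 4.3. Nonsparse Image Reconstruction

**Lemma 5.** *Suppose $M_u(\Pi)\le M$. Let $q,\ell$ be positive integers with $q\ell\le N_A$ and $\eta:=2(M/q)^{u/2}\le1/2$. There are a linear rule and an event $\mathcal G$, determined by the positions, such that for every image*

$$\Pr\{\mathcal G\}\ge1-4K\eta^\ell,\qquad E\{1_{\mathcal G}\|\mathbf C_K-\mathbf C_R\|^2\}\le8\eta\|r\|^2.$$

*Proof.* Put $t=\sqrt{Mq}$. We first find a vector function $\boldsymbol\psi$ with

$$\|\boldsymbol\psi(x)\|^2\le t,\qquad\int(\boldsymbol\varphi-\boldsymbol\psi)(\boldsymbol\varphi-\boldsymbol\psi)^T\preceq(M/t)^uI.\tag{11}$$

Take a $K\times K$ state $\rho$ with orthonormal eigenvectors $\mathbf v_j$ and eigenvalues $\lambda_j$. Put $f_j=\mathbf v_j^T\boldsymbol\varphi$ and $p=\sum\lambda_jf_j^2$. The function

$$\boldsymbol\psi(x)=\sum_{j:\ \lambda_j>p(x)/t}f_j(x)\mathbf v_j$$

satisfies the first condition in (11). By Hölder's inequality for traces,

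$$\int(\boldsymbol\varphi-\boldsymbol\psi)^T\rho(\boldsymbol\varphi-\boldsymbol\psi)=\int\sum_{\lambda_j\le p/t}\lambda_jf_j^2\le t^{-u}\operatorname{tr}[\rho^{1-u}T_\Pi(p^u)]\le(M/t)^u.$$

The left side is linear in $\rho$, and convex and continuous in $\boldsymbol\psi\in L^2$. The first condition in (11) defines a convex, weakly compact set. The minimax theorem therefore gives one $\boldsymbol\psi$ that works for all $\rho$, which proves (11).

Divide $q\ell$ of the positions into $\ell$ groups of size $q$. For $y\in L^2$, let $Q_jy$ be the average of $\boldsymbol\psi(\xi_i)y(\xi_i)$ over group $j$. Adding the squared bias and the variance, we obtain from (11)

$$E\Big\|Q_jy-\int y\boldsymbol\varphi\Big\|^2\le\Big[(M/t)^u+\frac tq\Big]\|y\|^2\le\eta\|y\|^2.$$

Starting from $\mathbf c_0=0$, put

$$\mathbf c_j=\mathbf c_{j-1}+Q_j(s-\boldsymbol\varphi^T\mathbf c_{j-1}),\qquad\mathcal Ls=\mathbf c_\ell.$$

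The map $\mathcal L$ is linear. Independence of the groups gives

$$E\|\mathbf c_j-\mathbf C_K\|^2\le\eta\big(E\|\mathbf c_{j-1}-\mathbf C_K\|^2+\|r\|^2\big).\tag{12}$$

Applied to the image $r$, whose coefficients in $\Pi$ vanish, (12) gives $E\|\mathcal Lr\|^2\le2\eta\|r\|^2$.

Let $W$ be the matrix with columns $\mathcal L\varphi_k$, $k\in\Pi$. It depends only on the positions. Applied to each $\varphi_k$, (12) gives $E\|W-I\|_F^2\le K\eta^\ell$. Thus $\mathcal G=\{\|W-I\|\le1/2\}$ has the stated probability. On this event, output

$$\mathbf C_R=W^{-1}\mathcal Ls=\mathbf C_K+W^{-1}\mathcal Lr,$$

and otherwise output zero. The bound $\|W^{-1}\|\le2$ completes the proof. ∎

To obtain Theorem 1(a), choose $\beta_N<\beta'<\beta''<\beta$. Lemmas 3 and 4 allow $M=K^{\beta'}$, with $u$ independent of $\Pi$ and $d$. Take $q=\lceil K^{\beta''}\rceil$, $c=(\beta''-\beta')u/4$, and $\ell=\lceil3/c\rceil$. For large $K$ we have $q\ell\le K^\beta$, $8\eta\le K^{-c}$, and $4K\eta^\ell\le1/K$, as required.

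### 4.4. Images That No Rule Can Reconstruct

Let $0<\beta<\beta_N$, and choose $\rho$ and $a$ of size $n\ge2$ with $S+J>\beta H$. By continuity we may take $\rho$ positive definite. Then $\|\rho\|<1$ and $\ln p_\rho$ is bounded. Choose $\varepsilon>0$ with $\beta(H+\varepsilon)\le S+J-3\varepsilon$, and put

$$\Pi=\Big\{k\in\{0,\dots,n-1\}^d:\prod_ia_{k_i}\ge e^{-d(H+\varepsilon)}\Big\},\qquad \Omega=\Big\{x:\prod_ip_\rho(x_i)\ge e^{d(J-\varepsilon)}\Big\}.$$

The set $\Pi$ is lower because $a$ is nonincreasing. Also $K\le e^{d(H+\varepsilon)}$ and $\mu^d(\Omega)\le e^{-d(J-\varepsilon)}$. The number $\nu$ of available positions in $\Omega$ therefore satisfies

$$E\nu\le K^\beta\mu^d(\Omega)\le e^{d(S-2\varepsilon)}.\tag{13}$$

Let $\mathbf z$ be a centered Gaussian vector with covariance $\Gamma=\rho^{\otimes d}$, and consider the random image

$$s=f1_\Omega,\qquad f=\sum_kz_k\varphi_k.$$

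We have $Ef(x)^2=\prod_ip_\rho(x_i)$ and $Ez_k^2=\prod_i\rho_{k_ik_i}$. Hoeffding's inequality for these two product distributions shows that $E\|f-s\|^2$ and $E\sum_{k\notin\Pi}z_k^2$ are exponentially small in $d$. Hence, for some $c>0$, with probability $1-o(1)$,

$$\|r\|^2\le K^{-c},\qquad\|\mathbf C_K-\mathbf z\|=o(1).\tag{14}$$

Here and below, vectors indexed by $\Pi$ are padded with zeros. Moreover, $1-o(1)\le E\sum_{k\in\Pi}z_k^2\le K\|\rho\|^d$, so $K\to\infty$.

The rule observes at most $\nu$ nonzero linear functionals of $\mathbf z$. Condition on the positions, the observed values, and the randomness of the rule. Then $\mathbf C_R$ is fixed, and $\mathbf z$ is Gaussian with covariance

$$\Sigma=\Gamma^{1/2}(I-P)\Gamma^{1/2},$$

where $P$ is an orthogonal projection of rank at most $\nu$. By the law of large numbers, the eigenvalues of $\Gamma$ exceeding $e^{-d(S-\varepsilon)}$ have sum $o(1)$. Thus

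$$\operatorname{tr}\Sigma\ge1-\nu e^{-d(S-\varepsilon)}-o(1),$$

which tends to one in probability by (13).

The conditional mean $m$ of $\|\mathbf z-\mathbf C_R\|^2$ is at least $\operatorname{tr}\Sigma$. Its conditional variance is at most $4\|\Sigma\|m\le4\|\rho\|^dm$. Chebyshev's inequality gives $\|\mathbf z-\mathbf C_R\|^2\ge1/3$ with probability $1-o(1)$. Together with (14), this yields the two inequalities in (4).

Finally, add the fixed function $5\sum_{k\in\Pi}\varphi_k$ to $s$. This changes neither $r$ nor the information available to the rule. Since $\|f\|\le2$ with probability $1-o(1)$, the $K$ largest coefficients are now those in $\Pi$. By averaging, some fixed value of $\mathbf z$ has all the required properties. This proves Theorem 1(b). ∎

## 5. Numerical Values

The numbers in this section are evaluations of the formulas above.

*Example 1.* For $N=\infty$, the Fourier series of $\ln(1+t\cos2x)$ gives

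$$\int(1+t\cos2x)\ln(1+t\cos2x)=1-\sqrt{1-t^2}+\ln\frac{1+\sqrt{1-t^2}}2.$$

The maximum defining $\alpha_\infty$ is attained near $t=0.579$, and

$$\alpha_\infty=1.1085\ldots,\qquad\gamma_\infty=\log_2\frac{2+\sqrt3}2+\frac{2-\sqrt3}{\ln2}=1.2865\ldots.$$

In particular, $1.108<\beta_\infty<1.389$.

*Example 2.* Table 1 compares four exponents on the same support. The side length $16$ is the one used for the blocks in [1].

TABLE 1: Exponents of $K$ in the number of pixels, for $\Pi=\{0,1\}^d$.

| $N$ | Suggested by (1) | Best rule, $\alpha_N$ | Least squares, $\gamma_N$ | Criterion of [2, 3] |
|---|---|---|---|---|
| $4$ | 1 | 1.106 | 1.281 | 1.437 |
| $16$ | 1 | 1.109 | 1.287 | 1.576 |
| $\infty$ | 1 | 1.109 | 1.287 | 1.585 |

*Example 3.* By Case 1 of the Appendix, Lemma 5 applies to every lower set with $u=1/2$ and $M=K^{1.389}$. Hence, for all $K$, $d$, and $0<\delta<1$, the condition

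$$N_A\ge\lceil256K^{1.389}\rceil\,\lceil\log_2(4K/\delta)\rceil$$

gives $\Pr\{\mathcal G\}\ge1-\delta$ and $E\{1_{\mathcal G}\|\mathbf C_K-\mathbf C_R\|^2\}\le4\|r\|^2$.

## 6. Conclusions

For a known lower support and uniformly random pixels, the worst-case number of samples over all dimensions is $K^{\beta_N+o(1)}$, with $\beta_N$ given by (2). The nonuniformity of the DCT noise, which is averaged out in two dimensions, thus accumulates into a power of $K$ that no rule can avoid. On the support $\{0,1\}^d$, with $N\ge4$, least squares loses a further power. We have not evaluated the supremum (2) in closed form, and we make no claim about the computational cost of the rule in Lemma 5.

## Appendix

## Special Cases with Explicit Exponents

*Case 1 (the value $u=1/2$; Theorem 1(c)).* Put $\theta=\log_2((3+\sqrt5)/2)$. It suffices to prove $M_{1/2}(a^\theta)\le1$ for every profile. Lemmas 4 and 5 then give (3) for every $\beta>\theta$, and Theorem 1(b) forces $\beta_N\le\theta$.

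Let $v_j=\int\sqrt w\cos jx$. For $|k|<n$, put $c_k=\sqrt{b_{|k|}}$. Denote the sums of $c_k^2$ over even and odd $k$ by $b_{\rm e}$ and $b_{\rm o}$. The product formula for cosines gives

$$2\operatorname{tr}\big(b^{1/4}T(\sqrt w)b^{1/4}\big)^2=\sum_{|k|,|l|<n}c_kc_lv_{k-l}^2+\sum_{|k|,|l|<n}c_kc_lv_{k-l}v_{k+l}.\tag{A.1}$$

Suppose first that $N=\infty$, so that $\sum_{j\in\mathbb Z}v_j^2\le1$. Since $2c_kc_l\le c_k^2+c_l^2$, the first sum is at most $b_{\rm e}+b_{\rm o}$. In the second sum, the pairs $(k-l,k+l)$ are distinct, and the two entries of each pair have the same parity. The Cauchy–Schwarz inequality, applied separately for each parity, bounds this sum by

$$\sqrt{b_{\rm e}^2+b_{\rm o}^2}\sum_{j\text{ even}}v_j^2+\sqrt{2b_{\rm e}b_{\rm o}}\sum_{j\text{ odd}}v_j^2\le\sqrt{b_{\rm e}^2+b_{\rm o}^2}.$$

For finite $N$, we have $v_{j+2N}=-v_j$, and the sum of $v_j^2$ over any $2N$ consecutive indices is at most one. The first estimate is unchanged. A pair of residues $(k-l,k+l)$ modulo $2N$ arises at most twice, from $(k,l)$ and one of the pairs $(k\pm N,l\pm N)$. The two corresponding products $v_{k-l}v_{k+l}$ have opposite signs. After the nonpositive terms are discarded, the second estimate therefore applies as well.

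In both cases,

$$M_{1/2}(b)\le\Phi(b):=\tfrac12\Big(b_{\rm e}+b_{\rm o}+\sqrt{b_{\rm e}^2+b_{\rm o}^2}\Big).$$

The map $a\mapsto\Phi(a^\theta)$ is convex. Every profile is a convex combination of zero and zero-padded flat profiles $(1/n,\dots,1/n)$. It remains to check that

$$\tfrac12\Big(2n-1+\sqrt{n^2+(n-1)^2}\Big)\le n^\theta.$$

Equality holds for $n=1,2$. For $n=3$, the two sides are $4.30\ldots$ and $4.59\ldots$. For $n\ge4$, the left side is below $1.71n$, whereas $n^{\theta-1}\ge4^{\theta-1}>1.71$. ∎

*Case 2 (the best rule on $\{0,1\}^d$; Theorem 2(a)).* For this support, the induction in Lemma 4 uses only the profile $a=(1/2,1/2)$. With this profile fixed, the proof of Lemma 3 involves only $2\times2$ states and $H=\ln2$. For the same profile, the set $\Pi$ in Section 4.4 is $\{0,1\}^d$. The threshold is therefore $\max F(\rho)/\ln2$ over $2\times2$ states, which is at most $\beta_N$.

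Relative entropy does not increase under measurement [18]. That is, $\int p_\rho\ln(p_\rho/p_\sigma)\le\operatorname{tr}\rho(\ln\rho-\ln\sigma)$ for every positive definite state $\sigma$. Equivalently,

$$F(\rho)\le\int p_\rho\ln p_\sigma-\operatorname{tr}\rho\ln\sigma.\tag{A.2}$$

If $\rho$ is not diagonal, take $\sigma=\operatorname{diag}\rho$. Under $x\mapsto\pi-x$, the function $p_\rho-p_\sigma$ is odd and $p_\sigma$ is even. The right side of (A.2) thus equals $F(\sigma)$. So it suffices to consider $\rho=\operatorname{diag}(1-t,t)$, for which $p_\rho=1+t\cos2x$. This gives the threshold $\alpha_N$.

Taking $\sigma=I/2$ in (A.2) gives

$$F(\rho)\le\int(1+t\cos2x)\ln(2+\cos2x).$$

The right side increases strictly in $t$ and equals $\gamma_N\ln2$ at $t=1$. At $t=1$ the inequality is strict, because then $F=\int\varphi_1^2\ln\varphi_1^2$ and $\varphi_1^2<2+\cos2x$. Hence $\alpha_N<\gamma_N$. ∎

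*Case 3 (least squares on $\{0,1\}^d$; Theorem 2(b)).* Write $\gamma=\gamma_N$, $\boldsymbol\varphi_i=\boldsymbol\varphi(\xi_i)$, and

$$G=\frac1{N_A}\sum_i\boldsymbol\varphi_i\boldsymbol\varphi_i^T,\qquad\kappa(x)=\|\boldsymbol\varphi(x)\|^2=\prod_j(2+\cos2x_j).$$

Let $f=\varphi_{(1,\dots,1)}$ and $\Lambda(t)=\int_{\kappa\le t}f^2$. Under the density $f^2$, the variable $\log_2\kappa$ is a sum of $d$ independent, identically distributed, bounded variables with mean $\gamma$. These variables are nonconstant because $N\ge4$.

The reflections $x_j\mapsto\pi-x_j$ show that $T_\Pi(1_{\kappa\le t})$ is diagonal. Its smallest diagonal entry is $\Lambda(t)$, since weighting a coordinate by $1+\cos2x_j$ makes its factor in $\kappa$ stochastically larger. By the matrix Chernoff inequality [19], the event

$$\mathcal G=\Big\{\frac1{N_A}\sum_{\kappa(\xi_i)\le t}\boldsymbol\varphi_i\boldsymbol\varphi_i^T\succeq\frac{\Lambda(t)}2I\Big\}$$

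fails with probability at most $K\exp(-N_A\Lambda(t)/(8t))$.

If $\beta>\gamma$, take $t=K^{(\beta+\gamma)/2}$. Then $\Lambda(t)\to1$ and $\Pr\{\mathcal G\}\to1$. For large $d$, we have $G\succeq I/3$ on $\mathcal G$. The least-squares error then satisfies

$$\|\mathbf C_K-\mathbf C_R\|^2\le\frac3{N_A}\sum_ir(\xi_i)^2,$$

and taking expectations proves the first assertion.

Now let $\beta=\gamma-2\varepsilon$ and $t=K^{\gamma-3\varepsilon}$. The rate function in Cramér's theorem is quadratic to leading order at the mean. Hence there is $A>0$, depending only on $N$, such that for all small $\varepsilon$ and large $d$,

$$\Lambda(t)/2\ge\lambda:=K^{-A\varepsilon^2}.$$

Take $\varepsilon$ so small that also $A\varepsilon<1/2$. Then $\Pr\{\mathcal G\}\to1$.

Consider the image $s=f1_\Omega$, where $\Omega=\{\kappa\ge K^{\gamma-\varepsilon}\}$, and let $\mathbf e$ be the coordinate vector of $f$. Hoeffding's inequality gives $\|r\|^2\le\|f-s\|^2\le K^{-c}$ and $\mathbf e^T\mathbf C_K\to1$. We show that least squares estimates this coefficient as nearly zero.

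Put $G_i=G-\boldsymbol\varphi_i\boldsymbol\varphi_i^T/N_A$. On $\mathcal G$, we have $G_i\succeq\lambda I$ whenever $\xi_i\in\Omega$. The Sherman–Morrison formula gives

$$\mathbf e^T\mathbf C_R=\frac1{N_A}\sum_{\xi_i\in\Omega}f(\xi_i)\,\omega_i\,\mathbf e^TG_i^{-1}\boldsymbol\varphi_i,\qquad\omega_i=\frac1{1+\boldsymbol\varphi_i^TG_i^{-1}\boldsymbol\varphi_i/N_A}.$$

By the Cauchy–Schwarz inequality, $\omega_i^2\le\omega_i\le N_A\boldsymbol\varphi_i^TG_i\boldsymbol\varphi_i/\kappa(\xi_i)^2$. The matrix $G_i$ is independent of $\xi_i$, and $EG_i\preceq I$. Therefore

$$E\{1_{\mathcal G}1_\Omega(\xi_i)f(\xi_i)^2\omega_i^2\}\le N_A\int_\Omega\frac{f^2}\kappa\le2K^{-\varepsilon},$$

$$E\{1_{G_i\succeq\lambda I}\,(\mathbf e^TG_i^{-1}\boldsymbol\varphi_i)^2\}\le\lambda^{-2}.$$

Another application of Cauchy–Schwarz yields

$$E\{1_{\mathcal G}|\mathbf e^T\mathbf C_R|\}\le\sqrt2\,K^{A\varepsilon^2-\varepsilon/2}\to0,$$

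which proves (4). ∎
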